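# Synchrony, collapse, and almost full cooperation of nearly rational players with moderate aspirations on high-degree expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prisoner's dilemma among players who compare their payoff with a common aspiration and switch strategy by a Fermi rule at a small temperature $\theta$. The network is any nearly regular expander whose nontrivial random-walk eigenvalues and inverse degree are exponentially small in $1/\theta$, and whose size is at most doubly exponential in $1/\theta$. For a suitable $\theta$, this includes Erdős–Rényi graphs of large polylogarithmic degree. For every prisoner's dilemma and every aspiration in an explicit moderate range, we prove that synchronous updating makes almost all players cooperate in almost all rounds, from any initial condition and in the stationary state. Asynchronous updating gives asymptotically at most one half. For a range of games and aspirations, the stationary cooperation level jumps at an explicit degree of synchrony. Some bound on the size is necessary: without one, the synchronous level alternates infinitely often between almost full cooperation and the asynchronous value as $\theta\to0$. The main tool is an exact integration by parts that transfers the instability of the mean-field map to the finite network.

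## I. INTRODUCTION

A player who sees only her own payoff can still adapt, by keeping a strategy that satisfies her and dropping one that does not. What can a large population of such players achieve in a social dilemma? Is the outcome decided by the network, by the timing of decisions, or by the initial condition? Does it survive occasional mistakes?

Most known answers are discouraging. Under weak selection, aspiration dynamics favors the risk-dominant strategy whatever the network [1,2], so defection prevails in the prisoner's dilemma. Simulations of a related learning rule give cooperation levels of $0.3$–$0.4$ at intermediate aspirations, on all networks tested [3]. Higher levels have been obtained with a modified rule [4], with evolving aspirations [5], and in some heterogeneous public goods games [6].

Simultaneous decisions are known to help a *pair* of players, because two dissatisfied defectors return to cooperation together. This is the principle behind win-stay, lose-shift [7] and stochastic collusion [8]. Its extension to large populations is not clear. A few defectors among many cooperators are satisfied and dissatisfy nobody, so mistakes accumulate. Moreover, cooperation that relies on a common clock can disappear when the clock is removed [9].

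The closest work is that of Aguilar-Janita, Khalil, Leyva, and Sendiña-Nadal [10], who extended their mean-field model [11] to networks. Their simulations show that synchronous updating can produce high cooperation among rational players with moderate aspirations, and they associate this with a structured environment. The observed levels depend on the initial condition, and those reported at positive temperature are not stationary values.

In this work we determine the long-run behavior of that model on expanders of high degree, at small positive temperature and moderate aspiration. Under a doubly exponential bound on the size, synchronous updating yields almost full cooperation in every prisoner's dilemma. Mistakes erode cooperation until the cooperators become dissatisfied. They then defect together, everyone is dissatisfied, and everyone restarts with cooperation. Erosion is exponentially slower near full cooperation than elsewhere, so almost all the time is spent there. No clustering is involved, and the complete graph is included.

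The difficulty is that a collapse may be incomplete. The mean-field map has unstable orbits that never restart, and an arbitrarily small error in the mean-field approximation could keep the system on one of them. We must therefore show that fluctuations of single players are amplified, although they are far smaller than that error. We do so with a discrete formula in the spirit of Bismut's integration by parts [12], built from Boolean derivatives [13]. We also use standard distortion estimates for interval maps [14] and large-deviation comparisons [15]. The exceptional temperatures are constructed following an idea of Hofbauer and Keller [16].

Section II defines the model and states the results. Section III develops the theoretical description. Section IV proves the result on almost full cooperation, and Sec. V treats the transitions caused by partial synchrony and by temperature. Section VI concludes.

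## II. MODEL

Players occupy the $N$ nodes of a connected simple graph. We write $x_i=1$ if player $i$ cooperates and $x_i=0$ otherwise, and $\rho_i$ for the fraction of her neighbors who cooperate. The payoffs satisfy $T>R>P>S$, and the aspiration satisfies $P<m<R$. As in Ref. [10], a round has two steps.

(i) Each player evaluates her normalized satisfaction at $\rho=\rho_i$. According to her strategy, it is
$$
s_C(\rho)=\frac{R\rho+S(1-\rho)-m}{\max(|R-m|,|S-m|)}\quad\text{or}\quad s_D(\rho)=\frac{T\rho+P(1-\rho)-m}{\max(|T-m|,|P-m|)}.
$$

(ii) Each revising player switches strategy, independently, with probability
$$
f_C=\frac1{1+e^{s_C/\theta}}\quad\text{or}\quad f_D=\frac1{1+e^{s_D/\theta}}.
$$

Under *synchronous* updating all players revise. Under *asynchronous* updating one uniformly chosen player does. We also consider *synchrony* $\omega$, where each player revises independently with probability $\omega$, so that $\omega=1$ is the synchronous rule. For $\theta>0$ each of these chains has a unique stationary law, whose mean we denote by $\langle\cdot\rangle$.

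### A. Parametric re-scaling

Defectors are satisfied when $\rho\ge\alpha$ and cooperators when $\rho\ge\gamma$, where
$$
0<\alpha=\frac{m-P}{T-P}<\gamma=\frac{m-S}{R-S}<1 .
$$
In these variables,
$$
s_C=\frac{\rho-\gamma}{\max(\gamma,1-\gamma)},\qquad s_D=\frac{\rho-\alpha}{\max(\alpha,1-\alpha)} .
$$
Both slopes lie in $[1,2]$, and $|s_C|,|s_D|\le1$ on $[0,1]$. For $0<\rho<1$ the ratio $(\rho-y)/\max(y,1-y)$ strictly decreases in $y$, so $s_C<s_D$ there.

We call the aspiration *moderate* if
$$
s_C(1)+s_D(1/2)>0. \tag{1}
$$
This always holds when $\alpha\le1/2$, and otherwise it reads $1/\gamma+1/(2\alpha)>2$. It therefore defines a nonempty interval $P<m<m^*$ in every prisoner's dilemma. For the game $(T,R,P,S)=(\frac32,1,0,-\frac12)$ of Ref. [10], $m^*=(5+\sqrt{73})/16\approx0.85$.

### B. Networks

We assume throughout that all degrees $k_i$ lie in $[k,2k]$. Let $M$ be the random-walk matrix, so that $\rho=Mx$, and let $\pi_i=k_i/\sum_jk_j\in[1/(2N),2/N]$. For a vector $v$ we write $\bar v=\sum_i\pi_iv_i$ and $\|v\|^2=\sum_i\pi_iv_i^2$. The *cooperation fraction* is $p=\bar x$. It is the ordinary fraction on regular graphs. The state and the cooperation fraction at round $t$ are $X_t$ and $p_t$.

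Let $\lambda$ be the larger of $k^{-1/2}$ and the second largest absolute eigenvalue of $M$. Then
$$
\|Mv-\bar v\|\le\lambda\|v\|,\qquad N>k\ge\lambda^{-2}. \tag{2}
$$
With high probability, $\lambda=O(\sqrt{\log N/k})$ for Erdős–Rényi graphs with $k\gg\log N$ [17], and $\lambda=O(k^{-1/2})$ for large random regular graphs of fixed degree [18].

### C. Cooperation levels

**Theorem 1.** *Fix a prisoner's dilemma, a moderate aspiration, and $\varepsilon>0$. There are $c,\theta_0>0$ such that the following holds whenever*
$$
\theta\le\theta_0,\qquad \lambda\le e^{-28/\theta},\qquad \log N\le e^{c/\theta}. \tag{3}
$$

*(a) Under synchronous updating, for every initial state and every $t\ge e^{1/\theta}$,*
$$
\frac1t\sum_{u<t}\mathbb P(p_u<1-\varepsilon)\le e^{-c/\theta}. \tag{4}
$$
*In particular, the stationary probability of $p<1-\varepsilon$ is at most $e^{-c/\theta}$.*

*(b) Under asynchronous updating, $\langle p\rangle$ is within $\varepsilon$ of $\min(\alpha,1/2)$.*

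For example, take $\theta=c/\log\log N$. Then (3) holds with high probability on Erdős–Rényi graphs whose mean degree is at least a sufficiently large power of $\log N$, and (4) applies after polylogarithmically many rounds. Satisfaction accompanies cooperation: by (2), when $p>\gamma$ the dissatisfied players have total weight at most $\lambda^2/(p-\gamma)^2$.

**Theorem 2.** *Let $\alpha<1/2$ and $\max(1/2,\,1-\alpha/\gamma)<\omega<1$, and put $\omega_c=(3\gamma-1)/(2\gamma)$. For every $\varepsilon>0$ there are $c,\theta_0>0$ such that, under (3) and with synchrony $\omega$:*

*(a) if $\omega>\omega_c$, then (4) holds with $1-\varepsilon$ replaced by $p_\omega-\varepsilon$, where*
$$
p_\omega=\omega-(2\omega-1)(1-\omega)\gamma>\gamma;
$$

*(b) if $\omega<\omega_c$, then $\langle p\rangle$ is within $\varepsilon$ of $(2-\omega)/(6-4\omega)<1/2$.*

For the game of Ref. [10] with $m=1/2$, the limiting level jumps from $5/12$ to at least $2/3$ at $\omega_c=3/4$.

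**Theorem 3.** *Fix a prisoner's dilemma, a moderate aspiration, and $\varepsilon>0$, and use synchronous updating. There are open sets of temperatures $\Theta_+$ and $\Theta_-$, both accumulating at $0$, and a function $\lambda_0(\theta)>0$, such that on every network with $\lambda\le\lambda_0(\theta)$, whatever its size,*
$$
\langle p\rangle>1-\varepsilon\ \ \text{if }\theta\in\Theta_+,\qquad |\langle p\rangle-\min(\alpha,1/2)|<\varepsilon\ \ \text{if }\theta\in\Theta_- .
$$

Theorem 3 covers random regular graphs of large fixed degree as $N\to\infty$. It also shows that the size condition in Theorem 1 cannot be dropped.

## III. THEORETICAL DESCRIPTION

We put $K=e^{2/\theta}$ and assume $\lambda\le K^{-14}$ and $\omega>1/2$. We fix a sufficiently small $\delta>0$, set $L=\log(1/\delta)$, and then take $\theta$ small. Implicit constants depend only on the game, $m$, $\omega$, and $\delta$. Unless stated otherwise, $o(1)$ refers to $\theta\to0$.

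### A. Mean-field map

From state $x$, player $i$ cooperates in the next round with probability
$$
q_i(x)=H(x_i,\rho_i),\qquad H(x,\rho)=x[1-\omega f_C(\rho)]+(1-x)\,\omega f_D(\rho).
$$
We have $q_i\in[1/K,1-1/K]$, and the first two derivatives of $H$ are $O(\theta^{-2})=o(K)$. The mean-field map is $\Phi(p)=H(p,p)$. Since $H$ is affine in $x$, Eq. (2) gives $|\bar q-\Phi(p)|\le K\lambda$. Hoeffding's inequality then gives
$$
\mathbb P\big(|p_{t+1}-\Phi(p_t)|>K\lambda+u\,\big|\,X_t\big)\le2e^{-u^2N}. \tag{5}
$$

As $\theta\to0$, the map $\Phi$ tends to
$$
\Phi_0(p)=\begin{cases}\omega-(2\omega-1)p,&p<\alpha,\\(1-\omega)p,&\alpha<p<\gamma,\\ p,&p>\gamma.\end{cases}
$$
The three branches describe restart, collapse, and erosion. Let $I_-=[0,\alpha+2L\theta]$ and $I_+=[\gamma-2L\theta,1]$, and write $e_C=1-f_C$ and $e_D=1-f_D$.

**Lemma 1.** *Uniformly in $p$,*
$$
p-\Phi\asymp f_C,\quad \Phi'-1\asymp f_C/\theta,\quad |\Phi''|\lesssim f_C/\theta^2\qquad\text{on }I_+, \tag{6}
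$$
$$
-\Phi'-(2\omega-1)\asymp e_D/\theta,\quad |\Phi''|\lesssim e_D/\theta^2\qquad\text{on }I_-. \tag{7}
$$
*If $d$ is the distance from $p$ to $\{\alpha,\gamma\}$, then*
$$
|\Phi(p)-\Phi_0(p)|\le e^{-d/\theta}. \tag{8}
$$

*Proof.* There are three equivalent expressions:
$$
\begin{aligned}
\Phi&=p-\omega[pf_C-(1-p)f_D]\\
&=(1-\omega)p+\omega[pe_C+(1-p)f_D]\\
&=\omega-(2\omega-1)p-\omega[(1-p)e_D-pe_C].
\end{aligned} \tag{9}
$$
Together with $f_D\le f_C$, they give (8).

On $I_+$ we have $(1-p)f_D=o(f_C)$ uniformly. Indeed, near $p=1$ the factor $1-p$ is small, and away from $1$ the ratio $f_D/f_C$ is exponentially small. Also $e_C\gtrsim1$ on $I_+$. Differentiating the first expression, with $f'=-s'f(1-f)/\theta$, gives (6).

On $I_-$ we have in the same way $pe_C=o(e_D)$ and $f_D\gtrsim1$. The third expression gives (7). ∎

In particular, $|\Phi'|\gtrsim1/\theta$ within $2L\theta$ of $\alpha$ or $\gamma$. By (7) and (8), $\Phi$ has a unique fixed point $z_*$ in $I_-$. It satisfies $z_*<\alpha+L\theta$ and $z_*\to\min(\alpha,1/2)$. Equation (8) also gives
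$$
\Phi(p)>\alpha+\delta\quad\text{if }p\ge\gamma+L\theta,\ \text{ or if }\alpha<\tfrac12\text{ and }p\le\alpha-L\theta. \tag{10}
$$

A *pseudo-orbit* is a sequence with $|z_{t+1}-\Phi(z_t)|\le K^{-5}$. Its expansion and distortion are
$$
A_t=\prod_{u<t}|\Phi'(z_u)|,\qquad D_t=\sum_{u<t}\frac{|\Phi''(z_u)|}{|\Phi'(z_u)|}\frac{A_u}{A_t}.
$$

**Lemma 2.** *Suppose that $\omega=1$ or $\alpha<1/2$. For every pseudo-orbit in $I_-\cup I_+$ and all $u<t$, we have $A_t\ge(2\omega-1)A_u$ and $D_t\lesssim1/\theta$. If $|z_u-\gamma|\le2L\theta$, then $A_t\ge2A_u$.*

*Proof.* Write $y_t=|\Phi'(z_t)|$. Call step $t$ *weak* if $\omega<1$ and $z_t<\alpha-L\theta$. By Lemma 1 there is a constant $C_1$ such that:

- at a weak step, $y_t\ge2\omega-1$ and $\theta|\Phi''(z_t)|\le C_1y_t$;
- at any other step, $y_t\ge1$ and $\theta|\Phi''(z_t)|\le C_1(y_t-1)$.

By (10), a weak step with $t\ge1$ is preceded by a point within $2L\theta$ of $\alpha$ or $\gamma$, so $y_{t-1}\gtrsim1/\theta$. Pairing each weak step with its predecessor proves the claims about $A_t$.

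The numbers $d_t=\theta D_t$ satisfy $d_0=0$ and
$$
d_{t+1}=d_t/y_t+\theta|\Phi''(z_t)|/y_t^2 .
$$
We show by induction that $d_t\le C_2=(1+C_1)/(2\omega-1)$. At a step that is not weak,
$$
d_{t+1}\le C_2(2y_t-1)/y_t^2\le C_2\min(1,2/y_t).
$$
At a weak step, this bound for the preceding step gives $d_t\le1$, and hence $d_{t+1}\le C_2$. ∎

### B. Linear response on the network

Equation (5) makes $p_t$ a pseudo-orbit with high probability, but a pseudo-orbit can stay at an unstable point forever. The next lemma shows that the network also reproduces the *derivative* of the mean-field dynamics.

**Lemma 3.** *Let $n\le K$ and $\log N\le K$, and fix the initial state. On an enlarged probability space there are random variables $Z_t,b_t$ for $0\le t\le n$, and an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-K^6}$, with the following properties.*

*(a) On $\Omega$, $|Z_t-p_t|\le K^{-7}$, and both $(p_t)$ and $(Z_t)$ are pseudo-orbits.*

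*(b) On $\Omega$, if the expansions of $(Z_t)$ satisfy $A_{u'}\ge\theta A_u$ for all $u\le u'\le t$, then*
$$
\frac12\le\frac{b_t}{\prod_{u<t}\Phi'(Z_u)}\le2 .
$$

*(c) For every bounded Lipschitz function $F$ on $\mathbb R^{n+1}$ whose partial derivatives are bounded by $e^K$,*
$$
\Big|\mathbb E\Big[\mathbf 1_\Omega\sum_{t\le n}b_t\,\partial_tF(Z_0,\dots,Z_n)\Big]\Big|\le2N\|F\|_\infty+1 .
$$

*Proof.* Put $\eta=K^{-7}$ and $Z_t=p_t+\eta^2\xi_t$, where the $\xi_t$ are independent of everything else and have density $e^{-|\xi|}/2$. These variables observe the chain without affecting it.

*An exact identity.* For a function of the state, let $\nabla_j$ denote its value with $x_j=1$ minus its value with $x_j=0$. Given $X_t=x$, the pair $(Z,Y)=(Z_t,X_{t+1})$ has independent coordinates. Let $x'$ be $x$ with player $j$ flipped. We pass from the law under $x$ to the law under $x'$ one coordinate at a time: first $Z$, then the neighbors of $j$ in a fixed order, and finally $j$. For $G(z,y)$ bounded and Lipschitz in $z$, telescoping gives
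$$
\nabla_j\,\mathbb E_xG=\mathbb E_x\Big[\pi_j\mathcal L_j\,\partial_zG+\sum_i\nabla_jq_i(x)\,\mathcal L_{ij}\,\nabla_iG\Big]. \tag{11}
$$
The sum runs over $j$ and its neighbors. Here $\mathcal L_{ij}$ is the likelihood ratio of the coordinates replaced before $i$. The factor $\mathcal L_j$ is the likelihood ratio for shifting $Z$ by $h(x_j'-x_j)\pi_j$, averaged over $h\in[0,1]$. Since $j$ is replaced last, the likelihood ratio of $Y_j$ never appears.

Define vectors $v_t$ and numbers $b_t$ by $v_0=(1,\dots,1)$ and
$$
v_{t+1,i}=\sum_j\nabla_jq_i(X_t)\,\mathcal L_{ij}\,v_{t,j},\qquad b_t=\sum_j\pi_j\mathcal L_j\,v_{t,j},
$$
using the likelihood ratios of round $t$. Let $U_t$ be the conditional expectation of $F$ given $Z_0,\dots,Z_{t-1}$ and $X_t$. The vector $v_t$ is determined before $(Z_t,X_{t+1})$ is drawn. Given $X_{t+1}$, the future does not depend on $Z_t$. Thus (11), applied to $U_{t+1}$, gives
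$$
\mathbb E\sum_jv_{t,j}\nabla_jU_t=\mathbb E[b_t\,\partial_tF]+\mathbb E\sum_iv_{t+1,i}\nabla_iU_{t+1}.
$$
Since $U_{n+1}=F$ does not depend on $X_{n+1}$, summing over $t$ yields
$$
\Big|\mathbb E\sum_tb_t\,\partial_tF\Big|=\Big|\sum_j\nabla_jU_0\Big|\le2N\|F\|_\infty. \tag{12}
$$

*The good event.* We have $k\ge K^{28}$, so the likelihood ratios of $Z$ are always $1+O(\eta^2)$. The remaining part of $\mathcal L_{ij}$ is a product of at most $2k$ factors $1+\Delta_l$. Given $X_t$, the $\Delta_l$ are independent, have mean zero, and satisfy $|\Delta_l|\le K^2/k$. Hence $\sum\Delta_l^2=o(\eta)$, and Hoeffding's inequality gives
$$
\mathbb P\Big(\Big|\sum\Delta_l\Big|>\eta\Big)\le2e^{-K^{10}/4}.
$$

Let $\Omega$ be the event that, in every round $t\le n$, all these sums have absolute value at most $\eta$, $|Z_t-p_t|\le\eta$, and $|p_{t+1}-\Phi(p_t)|\le K\lambda+\eta$. There are at most $N^2\le e^{2K}$ sums per round, so a union bound and (5) give $\mathbb P(\Omega^c)\le e^{-K^6}$. Property (a) follows. On $\Omega$ every likelihood ratio is $1+O(\eta)$.

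On all outcomes we have $\mathcal L_{ij}\le e^{3K^2}$ and $\sum_j|\nabla_jq_i|\le1+K$, so $|b_t|\le e^{5K^3}$. The event $\Omega^c$ therefore contributes less than $1$ to (12), which proves (c).

*The growth of $v_t$.* Put $r(\rho)=H(1,\rho)-H(0,\rho)\in[-1,1]$. On $\Omega$, the matrix taking $v_t$ to $v_{t+1}$ has entries
$$
r(\rho_i)\mathbf 1_{i=j}+\partial_\rho H(x_i,\rho_i)M_{ij}+O(K\eta)(\mathbf 1_{i=j}+M_{ij}).
$$
The error matrix has norm $O(K\eta)$. We now use $\|\rho-p\|\le\lambda$, $\|Mv_t-\bar v_t\|\le\lambda\|v_t\|$, and $\Phi'(p)=r(p)+\partial_\rho H(p,p)$. With the Cauchy–Schwarz inequality, they give
$$
\|v_{t+1}\|\le(1+O(K\eta))\|v_t\|+K|\bar v_t|,
$$
$$
\bar v_{t+1}=\Phi'(Z_t)\,\bar v_t+O(K\eta)\|v_t\| .
$$

Assume the hypothesis of (b), and suppose inductively that $|\bar v_{u'}|\le2A_{u'}$ for all $u'\le u$. The first inequality gives $\|v_u\|=O(K^2A_u/\theta)$. By the second, the ratio $\bar v_u/\prod_{u'<u}\Phi'(Z_{u'})$ changes by $O(K^3\eta/\theta^2)$ in the next step. It starts at $1$ and there are at most $K$ steps, so it remains $1+o(1)$. This closes the induction. Finally $b_t=\bar v_t+O(\eta\|v_t\|)$, which proves (b). ∎

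### C. Escape from unstable states

Let $\Gamma=\log N+1/\theta$.

**Lemma 4.** *Let $n\le K$ and $\log N\le K$. Let $\mathcal E\subset[0,1]$ be a union of at most two disjoint closed intervals on which $|\Phi'|\gtrsim1$. Let $W\subset\mathcal E$ be a closed interval of length $\ell\ge K^{-2}$ that shares its left endpoint with a component of $\mathcal E$. Let $0<\kappa\le1$, and suppose that every pseudo-orbit in $\mathcal E$ satisfies, for $u<t$,*
$$
A_t\gtrsim A_u,\qquad D_t\lesssim1/\ell,\qquad A_t\ge(1+\kappa)A_u\ \text{ if }z_u\in W .
$$
*Let $\mathcal E^\circ$ and $W^\circ$ consist of the points at distance at least $\ell/4$ from $\mathbb R\setminus\mathcal E$ and $\mathbb R\setminus W$, respectively. Then, from any initial state, the expected number of rounds $t\le n$ with $p_0,\dots,p_t\in\mathcal E^\circ$ and $p_t\in W^\circ$ is $O(\Gamma/\kappa)$.*

*Proof.* We construct a test function for Lemma 3(c). Let $\nu=\lceil\log_2K\rceil$ and
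$$
\chi(z)=1-\big(1-8\,\mathrm{dist}(z,\mathbb R\setminus\mathcal E)/\ell\big)_+^{\nu}.
$$
Separating the cases in which the bracket is above or below $1/2$ gives $|\chi'|\le(16\nu/\ell)(1-\chi+1/K)$. With $\Pi_t=\prod_{u\le t}\chi(z_u)$ and $\Pi_{-1}=1$, telescoping yields
$$
\sum_{u\le n}\Pi_{u-1}|\chi'(z_u)|\lesssim\frac1{\theta\ell}. \tag{13}
$$

Let $w$ be the right endpoint of $W$. Put $g(z)=-\ell\,[(w-z)/\ell]^\mu$ on $W$ and $g=0$ on $\mathcal E\setminus W$. Then $|g|\le\ell$ and $g'\ge\mu|g|/\ell$. We choose the constant $\mu\ge2$ so large that $2|g|D_t\le g'/4$ along pseudo-orbits in $\mathcal E$.

With $\Lambda=NK$, define
$$
F(z_0,\dots,z_n)=\sum_{t\le n}\frac{\Pi_t\,g(z_t)}{A_t+\Lambda}\ \mathrm{sgn}\prod_{u<t}\Phi'(z_u).
$$
The $t$-th term is zero unless $z_0,\dots,z_t\in\mathcal E$. The sign of $\Phi'$ is constant on each component of $\mathcal E$, and $\chi$ vanishes at the endpoints. Hence $F$ is Lipschitz with constant $K^{O(1)}$. Also $N\|F\|_\infty=O(1)$.

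Work on $\Omega$, where Lemma 3(b) applies to each contributing term. Applying $\sum_ub_u\partial_u$ to the $t$-th term gives three contributions.

- The derivative of $g$ contributes at least $\frac12\Pi_tg'(Z_t)A_t/(A_t+\Lambda)$.
- The derivative of the denominator contributes at most $2\Pi_t|g(Z_t)|D_tA_t/(A_t+\Lambda)$ in absolute value. This is at most half the preceding bound.
- The derivative of $\Pi_t$ contributes only if $Z_t\in W$, and then at most $2\ell\sum_{u\le t}\Pi_{u-1}|\chi'(Z_u)|A_u/A_t$ in absolute value.

For fixed $u$, the sum of $A_u/A_t$ over the contributing visits $t\ge u$ to $W$ is $O(1/\kappa)$. By (13), the third contributions add up to $O(1/(\theta\kappa))$. Lemma 3(c) therefore gives
$$
\mathbb E\Big[\mathbf 1_\Omega\sum_t\Pi_t\,g'(Z_t)\frac{A_t}{A_t+\Lambda}\Big]\lesssim\frac1{\theta\kappa}.
$$

On $\Omega$, each round counted in the lemma has $\Pi_t=1$ and $g'(Z_t)\ge8^{1-\mu}$. All but the first $O(\kappa^{-1}\log\Lambda)$ of these rounds have $A_t\ge\Lambda$. Since $\log\Lambda=O(\Gamma)$ and $\Omega^c$ is negligible, the lemma follows. ∎

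## IV. THE PRISONER'S DILEMMA

### A. Synchronous updates

We prove Theorems 1(a) and 2(a) together. The formula for $p_\omega$ gives $1$ at $\omega=1$. There are two cases:

- Case A: $\alpha\ge1/2$, $\omega=1$, and (1) holds.
- Case B: $\alpha<1/2$, $1/2<\omega\le1$, $(1-\omega)\gamma<\alpha$, and $p_\omega>\gamma$.

The last inequality is equivalent to $\omega>\omega_c$. Take $6\delta<\min(\varepsilon,p_\omega-\gamma)$, and call a round *low* if $p_t<p_\omega-6\delta$. Put
$$
n_0=e^{s_C(p_\omega-6\delta)/\theta},\qquad n=\big\lceil e^{s_C(p_\omega-5\delta)/\theta}\big\rceil\le e^{1/\theta}.
$$
We shall prove that, from any initial state,
$$
\mathbb E\,\#\{t\le n:\ t\text{ is low}\}=O(n_0\Gamma^2). \tag{14}
$$
This suffices. Indeed, $n/n_0\ge e^{\delta/\theta}$, so with $c=\delta/4$ the right side is $o(ne^{-c/\theta})$ under (3). Cutting any longer period into blocks of length $n$ and using the Markov property gives (4).

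By Lemma 2, we may apply Lemma 4 with
$$
\mathcal E=I_-\cup I_+,\qquad W=[\gamma-2L\theta,\gamma+2L\theta],\qquad\kappa=1 .
$$
The set $\mathcal E^\circ$ has components $J_-=[L\theta,\alpha+L\theta]$ and $J_+=[\gamma-L\theta,1-L\theta]$. Let $t_e$ be the first exit time of $p_t$ from $\mathcal E^\circ$. The pathwise statements below hold on $\Omega$, whose complement contributes $o(1)$ to (14).

*After the exit.* If $p_{t_e}$ lies between $J_-$ and $J_+$, then by (8) the next value is at most $(1-\omega)\gamma+2\delta<\alpha-\delta$. If $p_{t_e}<L\theta$, this bound already holds. In either case the following value is at least $p_\omega-3\delta$. If $p_{t_e}>1-L\theta$, that level has already been reached.

As long as $p_t\ge p_\omega-4\delta$, one round lowers it by at most
$$
f_C(p_\omega-4\delta)+K^{-5}=o(1/n).
$$
Hence no round between $t_e+2$ and $n$ is low.

*The number of runs.* Before $t_e$, the trajectory alternates between runs in $J_-$ and runs in $J_+$. By (10), it can pass from $J_+$ to $J_-$ only from a point of $W^\circ$. By Lemma 4, the expected number of runs up to time $n$ is $O(\Gamma)$.

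*Runs in $J_+$.* By (6), $p_t$ decreases throughout such a run, and at each low round it decreases by $\gtrsim1/n_0$. The run therefore contains $O(n_0)$ low rounds.

*Runs in $J_-$.* Put $\kappa=1/n_0$. We claim that
$$
|\Phi'|\ge1+\kappa\quad\text{on }I_-\cap[z_*-\theta,1]. \tag{15}
$$
In Case B, Eq. (10) gives $|z_*-\alpha|\le L\theta$, so $|\Phi'|\gtrsim1/\theta$ on this set. In Case A we have $z_*\to1/2$, and (7) gives $|\Phi'|-1\ge e^{s_D(1/2-\delta)/\theta}$. This is at least $1/n_0$ for small $\delta$, by (1).

We can now apply Lemma 4 at the beginning of the run, with both $\mathcal E$ and $W$ replaced by $[z_*-K^{-2},z_*+K^{-2}]$. The time until $|p_t-z_*|>K^{-2}/2$, truncated at $n$, has conditional mean $O(n_0\Gamma)$.

From then on, consider two consecutive points of the run. We have $\Phi'\le-1$ between the first point and $z_*$. In Case A this holds on all of $I_-$. In Case B, Eq. (10) places the first point within $L\theta$ of $\alpha$.

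Thus $p_t-z_*$ changes sign at every step, and its absolute value does not decrease, up to an error $K^{-5}$. By (15), it is multiplied by at least $1+\kappa$ at every second step, up to the same error. Since $K^{-5}=o(\kappa K^{-2})$, two steps multiply it by at least $1+\kappa/2$. The run ends within $O(n_0/\theta)$ further rounds.

Each run therefore contains $O(n_0\Gamma)$ low rounds in conditional expectation. The starting times of the runs are stopping times, and their expected number is $O(\Gamma)$. This proves (14). ∎

### B. Asynchronous updates

Let $\Phi$ be the map with $\omega=1$. One asynchronous step changes $p$ by at most $2/N$, with conditional mean $[\Phi(p)-p+O(K\lambda)]/N$. Lemma 1 gives
$$
(p-z_*)\,[p-\Phi(p)]\ge(p-z_*)^2/K\qquad\text{on }[0,1].
$$
In the stationary state the mean increment of $(p-z_*)^2$ is zero. Hence
$$
\langle(p-z_*)^2\rangle=O(K^2\lambda+K/N)=o(1).
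$$
Since $z_*\to\min(\alpha,1/2)$, Theorem 1(b) follows. ∎

## V. ABRUPT TRANSITIONS

### A. Selection of an attracting cycle

The remaining proofs compare the probabilities of entering and leaving a set $V$ of cooperation fractions. Suppose that $V$ is reached within $n$ rounds with probability at least $a$ from every state, and is left in one round with probability at most $b$. The stationary fluxes into and out of $V$ are equal, so in the stationary state
$$
\mathbb P(p\notin V)\le nb/a. \tag{16}
$$
Equation (5) bounds $b$, and the next lemma bounds $a$.

**Lemma 5.** *Let $z_0=p_0,z_1,\dots,z_n$ be points of $[0,1]$, and let $\eta>0$ satisfy $4ne^{-\eta^2N}\le1$. Put*
$$
u_t=|z_{t+1}-\Phi(z_t)|+K(\eta+\lambda).
$$
*Suppose there are $h_t\ge\sqrt{u_t}$ such that, in every state with $|p-z_t|\le\eta$, the players with $q_i\in[2h_t,1-2h_t]$ have total weight at least $h_t$. Then*
$$
\mathbb P(|p_n-z_n|\le\eta)\ge\tfrac14\exp\Big(-2N\sum_{t<n}u_t^2/h_t^3\Big).
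$$
*The weight condition always holds with $h_t=1/(2K)$.*

*Proof.* As long as $|p_t-z_t|\le\eta$, shift the probabilities $q_i$ of these players by a common amount, so that $p_{t+1}$ has conditional mean $z_{t+1}$. The shift is at most $u_t/h_t\le h_t$. It costs relative entropy at most $u_t^2/h_t^3$ per player.

By Hoeffding's inequality, the modified process follows the whole sequence within $\eta$ with probability at least $1/2$. For laws $\mathbb Q,\mathbb P$ and an event $B$, the relative entropy is at least $\mathbb Q(B)\log[1/\mathbb P(B)]-\log2$. The bound follows. ∎

### B. Insufficient synchrony

We prove Theorem 2(b). Since $1/2<\omega<\omega_c$, the point $y=1/(3-2\omega)$ lies in $(\alpha,\gamma)$. The map $\Phi_0$ exchanges $y$ and $(1-\omega)y$, and its slopes there have modulus less than $1$. Let $V$ be the $\delta$-neighborhood of this cycle. By (5) and (8), the probability of leaving $V$ in one round is at most $e^{-c_0N}$, with $c_0>0$ independent of $\theta$.

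Consider the successive preimages of $y$ in $I_+$. By (6), there are $O(K)$ of them. They increase from $\gamma+O(\theta)$ to $1-o(1)$, with gaps $o(1)$.

From any $z_0$, follow $\Phi$ until the value is at most $\gamma$, which takes $O(K)$ steps. Then continue to follow $\Phi$, with two modifications:

- If an image falls within $\sqrt\theta$ of $\alpha$, move it to $\alpha+\sqrt\theta$.
- If an image is at least $\gamma-\sqrt\theta$, move it to the nearest of the preimages above, and follow $\Phi$ from there to $y$.

Unless the second modification occurs, the path alternates between the first two branches of $\Phi_0$, with errors $o(1)$. The second iterate is then a contraction, and the path comes within $\delta/2$ of $y$ in $O(1)$ steps. In both cases we obtain a path of length at most $K^2$ ending within $\delta/2$ of $y$. It has $O(1)$ modified steps, each of size $o(1)$ and each starting from a point $z_t\le\gamma$.

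Apply Lemma 5 with $\eta=K^{-7}$. At unmodified steps take $h_t=1/(2K)$. These steps contribute $O(K^{-7})$ in total to the sum.

At modified steps, $h_t$ can be a positive constant. Indeed, if $p\ge\alpha/2$, then by (2) the cooperators with $\rho_i\le\gamma+\theta$ have weight bounded below. If $p<\alpha/2$, the same is true of the defectors with $\rho_i\le\alpha$. These players switch with probability between a positive constant and $\omega<1$.

Thus $a=e^{-o(N)}$. Since $N\ge K^{28}$, Eq. (16) shows that $p\in V$ with stationary probability $1-o(1)$. By (5), consecutive values lie in different components of $V$ with probability $1-o(1)$. Hence $\langle p\rangle$ is within $\delta+o(1)$ of $(2-\omega)y/2$. ∎

### C. Resonant temperatures

We prove Theorem 3, so $\omega=1$. On $[\alpha+L\theta,\gamma-L\theta]$ we have $\Phi=pe_C+(1-p)f_D$, and therefore
$$
\Phi''\asymp\Phi/\theta^2,\qquad|\Phi'''|\lesssim\Phi/\theta^3. \tag{17}
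$$
Thus $\Phi$ has a single critical point $z_c$. It depends continuously on $\theta$, and $\Phi(z_c)=o(1)$ and $\Phi^2(z_c)=1-o(1)$.

*Step 1: temperatures at which $z_c$ is periodic.* By (1), $h_0=\max(0,-s_D(1/2))$ is smaller than $s_C(1)$. Fix $h>h_0$ with $h\ne s_C(1)$, and a sufficiently small $\delta'>0$. For small $\theta_1$, put $j=\lceil e^{h/\theta_1}\rceil$ and let $\theta$ range over $[(1-\delta')\theta_1,\theta_1]$.

Let $y_0=z_c$, let $y_{i+1}$ be the preimage of $y_i$ in $I_-$, and let $y^+$ be the preimage of $y_j$ in $I_+$. By (8) these points exist and $|y^+-\gamma|\le L\theta$. They depend continuously on $\theta$.

Let $n(\theta)$ be the number of steps that the orbit of $\Phi^2(z_c)$ takes to reach $[0,y^+]$. By (6), $\theta\log n(\theta)\to s_C(1)$, so $n(\theta)$ differs at the two ends of our interval. It is locally constant unless the orbit hits $y^+$ exactly. Hence for some $\theta$ in the interval it does, and $z_c$ lies on a superattracting cycle. All other points of the cycle lie in $I_-\cup I_+$.

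The points $y_i$ alternate around $z_*$. By (7), Eq. (15) holds with $\kappa=e^{-h'/\theta}$ for any fixed $h'\in(h_0,(1-\delta')h)$. Since $j\kappa$ is exponentially large, all but $o(j)$ of the $y_i$ equal $z_*+o(1)$. For the same reason, the product of $|\Phi'|$ over the cycle, with $z_c$ omitted, exceeds $K^3$.

By (6), all but $o(n(\theta))$ of the cycle's points in $I_+$ equal $1-o(1)$. The mean of the cycle therefore tends to $1$ if $h<s_C(1)$, and to $\min(\alpha,1/2)$ if $h>s_C(1)$.

*Step 2: the basin of the cycle is dense.* Define the intervals
$$
U_0=\{p\in(\alpha,\gamma):|\Phi'|<2\},\qquad U=\{p\in(\alpha,\gamma):|\Phi'|<\theta^{-1/2}\}.
$$
At each point of $(\alpha,\gamma)$, one of $e_C$ and $f_D$ is exponentially small. Hence $\Phi\asymp\theta|\Phi'|$ on $(\alpha,\gamma)\setminus U_0$. With Lemma 1 and (17), this gives
$$
|\Phi'|>1,\qquad\theta|\Phi''|\lesssim|\Phi'|-1\qquad\text{outside }U_0. \tag{18}
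$$
The proof of Lemma 2 then gives $D_t\lesssim1/\theta$ for orbits outside $U_0$. Equation (18) also shows that the distances from $U_0$ to $U^c$, and from $U$ to $I_-\cup I_+$, are much larger than $\theta$.

Let $y\in U\setminus\{z_c\}$, put $z_t=\Phi^{t+1}(y)$, and suppose that $y'=z_r$ is the first return to $U$. Then $r\ge2$. Fix a small constant $\epsilon_0$ and put $w(y)=\min(|y-z_c|,\epsilon_0\theta)$. We claim that
$$
|\Phi'(y)|\,A_r\ge\frac43\,\frac{w(y')}{w(y)}. \tag{19}
$$

Let $I=[\Phi(z_c),\Phi(y)]$. For $t\le r$, take the largest subinterval of $I$ ending at $\Phi(y)$ whose iterates up to time $t$ have length at most $\epsilon_0\theta$. Before time $t$ these iterates avoid $U_0$, so their lengths increase. The bound on $D_t$ shows that $\log|(\Phi^t)'|$ varies by $O(\epsilon_0)$ on this subinterval. Therefore one of the following holds:

1. $A_t|I|\ge0.9\,\epsilon_0\theta$;
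2. the subinterval is all of $I$, and $A_t|I|\ge0.9\,|\Phi^t(I)|$.

In the second alternative with $t=r$, the point $\Phi^{r+1}(z_c)$ is within $\epsilon_0\theta$ of $U$, so it equals $z_c$. In both alternatives, then, $A_r|I|\ge0.9\,w(y')$. If $|y-z_c|\le\epsilon_0\theta$, Eq. (17) makes $\Phi''$ nearly constant between $z_c$ and $y$. Hence $|\Phi'(y)|\ge1.5\,|I|/w(y)$, and (19) follows.

Now let $|y-z_c|>\epsilon_0\theta$. Integrating (17) gives $|\Phi'(y)|\gtrsim|I|/\theta$ and $|I|\gtrsim1/K$. If (19) failed, we would have $A_r|I|=O(\theta)$.

One of $|\Phi'(z_{r-1})|$ and $|\Phi'(z_{r-2})|$ exceeds any given constant when $\theta$ is small. To see this, note that a point $z$ with bounded derivative is at distance $\gg\theta$ from $\alpha$ and $\gamma$. Its image is $1-z$, $0$, or $z$, up to $O(\theta)$, according to its branch. If both derivatives were bounded, then $z_r\in(\alpha,\gamma)$ would force $z_{r-1}$, and then $z_{r-2}$, onto the left branch. This would give $z_{r-2}=z_r+O(\theta)$ and $\alpha-z_{r-2}\gg\theta$, which is impossible.

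At the time $t\in\{r-2,r-1\}$ with the large derivative, we thus have $A_t|I|=o(\theta)$, so the second alternative holds. By (18), the remaining one or two steps have bounded distortion, and $|\Phi^r(I)|=O(\theta)$. Again $\Phi^{r+1}(z_c)=z_c$, so $I$ has followed the whole cycle with bounded distortion. Step 1 then gives $|\Phi^r(I)|\gtrsim K^3|I|\gtrsim K^2$, a contradiction. This proves (19).

An orbit outside the basin stays a positive distance from $z_c$. By (18) and (19), its derivative tends to infinity. If a whole interval avoided the basin, every iterate of $\Phi$ would be injective on it. Fatou's lemma would then make the lengths of its images diverge. Hence the basin is dense.

*Step 3: the stationary state.* Fix the temperature from Step 1. Let $V$ be a small open neighborhood of the cycle with $\Phi(\overline V)\subset V$. For small $\lambda$, Eq. (5) gives $b\le e^{-c_0N}$ for some $c_0>0$.

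Given $u>0$, choose finitely many points of the basin that are $u$-dense in $[0,1]$. Their orbits enter $V$ within a common number of steps. From any $z_0$, choose $z_1$ among these points within $u$ of $\Phi(z_0)$, and then follow $\Phi$. Apply Lemma 5 with $\eta=\lambda^{1/2}$ and $h_t=1/(2K)$. If first $u$ and then $\lambda$ are small enough, it gives $a\ge e^{-c_0N/2}$. Both estimates persist under a small change of $\theta$.

By (16), the stationary probability of $V$ tends to $1$ as $\lambda\to0$, uniformly in $N$. By (5), the process then follows the cycle for a full period with probability tending to $1$. Thus $\langle p\rangle$ is as close to the mean of the cycle as we wish. The two choices of $h$ in Step 1 give $\Theta_+$ and $\Theta_-$. ∎

## VI. CONCLUSIONS

On the expanders described by (3), nearly rational players with a moderate aspiration reach almost full cooperation in every prisoner's dilemma, provided that they decide together. Ref. [10] identified rationality, moderate aspiration, synchrony, and structure as favorable conditions. In our regime the first three suffice, and the outcome does not depend on the initial state. For $\alpha<1/2$ the mechanism tolerates imperfect synchrony, and in the range of Theorem 2 it fails abruptly at $\omega_c$.

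Condition (1) compares two slow motions. One is the erosion of cooperation near $p=1$. The other, present when $\alpha>1/2$, is the drift of a dissatisfied population that alternates around $p=1/2$. The condition says that erosion is the slower of the two. We have not determined the stationary level for $m^*\le m<R$.

Our constants are not optimized, and the required degrees are far larger than those simulated in Ref. [10]. Lattices, networks of small degree, and networks with hubs are not covered. Theorem 3 shows that a size restriction is needed, but not that the doubly exponential one is optimal. It remains open whether the temperatures with low cooperation have vanishing density near $\theta=0$ when the size is unrestricted.
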